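# A sharp depth–data trade-off for multi-class quantum random forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision trees with quantum kernel splits were proposed partly as a way to handle many classes at once, with the conjecture that depth polylogarithmic in the number of classes $K$ suffices. We determine when this holds for classes that are pairwise separable, with a fixed margin $\gamma$, on a unit sphere in feature space. There is a threshold at $K^{1/(2\gamma^2)}$ training instances. Above it, a tree of depth $O(\log K)$ with random, exactly evaluated hyperplane splits learns every such problem. Below it, there are problems on $O(\log\log K)$ qubits for which an accurate tree with $K^s$ leaves, $s>1$, needs $K^{(1-2\gamma^2s)/(1-2\gamma^2)-o(1)}$ kernel evaluations on some path. This holds for every training algorithm and for all embeddings with $o(K)$ trainable bits. For forests in feature dimension $K^{o(1)}$, we find the exact worst-case exponents relating the number of trees, their size, and the cost per tree of placing the true class on a shortlist. Here cost counts both kernel evaluations and labels read. The optimal exponents are attained by splits that never see the data.

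## I. Introduction

A quantum support vector machine (QSVM) separates two classes by a hyperplane in a space of density matrices [2, 3]. With $K$ classes, the usual reductions evaluate about $K$ or more hyperplanes for each prediction. The quantum random forest (QRF) of Srikumar, Hill and Hollenberg [1] instead arranges QSVMs into quantum decision trees (QDTs) and evaluates one path in each tree. After experiments with single trees, its authors conjectured that the required depth is $O(\mathrm{poly}\log K)$. Logarithmic overhead also motivates later quantum tree classifiers [4] and classical logarithmic-time prediction [5, 6]. The classical guarantees assume that a useful split exists at every node.

The conjecture needs a hypothesis on the data. A natural one is that the method being replaced works, so that every one-against-one QSVM has margin $\gamma$. It also needs a data budget. A tree has no more non-empty leaves than training instances, so a shallow tree with very many leaves cannot be grown.

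Under the margin hypothesis, random projection [7] gives shallow trees with $K^{\widetilde O(1/\gamma^2)}$ leaves. Sharper results are known for near neighbour search, where each class is a ball around a stored point.

- The communication bound of Andoni, Indyk and Pătraşcu [8] forces size $K^{\Omega(1/\epsilon^2)}$ on shallow decision trees for $(1+\epsilon)$-approximate search (see also [9]). It does not identify the constant in the exponent.
- Andoni, Laarhoven, Razenshteyn and Waingarten [10] found the exact time–space curve for hashing. Their lower bound along this curve concerns data-independent query regions.
- The data-dependent lower bound of [11] requires a hash function with a description sublinear in $K$. A trained tree with $K$ leaves need not have one.

In this work we obtain the exact exponents for multi-class trees and forests. The upper bounds allow the classes to be arbitrary separated convex sets, with no prototypes to hash. The lower bounds allow every split of every tree to depend on the whole data distribution. For a single tree and a fixed margin, logarithmic depth is attainable above $K^{1/(2\gamma^2)}$ instances. Below that exponent, a path can require polynomially many kernel evaluations. At margin $1/\ln K$, no polynomial amount of data gives polylogarithmic cost.

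Section II defines the model, Section III states the results, and Section IV discusses their scope. The proofs are in the appendices.

## II. The multi-class model

### A. Problems with a margin

An embedding maps an input $x$ to a density matrix $\rho(x)$, with kernel $k(x,x')=\mathrm{Tr}[\rho(x)\rho(x')]$. We assume that the states lie on a Hilbert–Schmidt sphere with centre $\rho_0$ and radius $r_0$, and we use the unit vectors
$$\phi(x)=(\rho(x)-\rho_0)/r_0 .$$
For pure states one may take $\rho_0=0$ and $r_0=1$. The *feature dimension* $n$ is the dimension of the span of these vectors.

**Definition 1.** A distribution of pairs $(x,y)$ with $y\in\{1,\dots,K\}$ has *margin* $\gamma$ if the closed convex hulls of the feature vectors of any two classes are at distance at least $2\gamma$. It is *one-against-all (OAA) separable* if a hyperplane separates each class from the union of the others.

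Throughout, $0<\gamma<1/\sqrt2$ and
$$\alpha=\sqrt2\,\gamma .$$
Asymptotic statements concern $K\to\infty$. Unless stated otherwise, $\gamma$ and all exponents are fixed, and implied constants may depend on them.

### B. Trees and forests

As in [1], a split with landmarks $z_1,\dots,z_L$ tests whether
$$\sum_{l=1}^L \beta_l\,k(x,z_l)+b\ge0. \tag{1}$$
Every hyperplane in feature space has this form with $L\le n+1$.

Each leaf stores a list of classes. We write $T$ for the number of trees, $d$ for their maximum depth, and $D$ for the maximum list length. The *size* $N$ of a tree is the total length of its lists, with an empty list counted as one. The *cost* per tree is
$$R=\max(dL,D).$$
The *recall* of a forest is the probability that the true class appears in at least one of the $T$ leaves reached.

In the QRF of [1], the list consists of the classes with non-zero probability at the leaf. The size is then at most the number of training instances, and accuracy is at most recall. For a single tree, or for majority voting, only the most probable class at each leaf matters, so we may take $D=1$.

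Conversely, recall can be converted into accuracy. A knock-out tournament using the pairwise hyperplanes finds the true class on a shortlist with fewer than $TD$ further tests [12]. For OAA separable problems this can be done inside the trees. Each leaf tests its candidates in turn and abstains if none passes, after which ordinary voting is correct.

### C. A random tree

Let $Q$ be the standard Gaussian tail function. Fix $\tau\ge1$ and put $\ell=\lceil\tau^2/Q(\tau)\rceil$.

A *stage* consists of independent vectors $g_1,\dots,g_\ell\sim\mathcal N(0,I_n)$. An input runs through the tests $\langle g_i,\phi(x)\rangle\ge\tau$ and exits at the first one it passes. We say that it *accepts* that vector. A final exit receives inputs that accept none. This is the spherical partition used for hashing in [13, 14].

The tree $\mathbf T_{\tau,h}$ consists of a stage with an independent copy of $\mathbf T_{\tau,h-1}$ at each exit, and $\mathbf T_{\tau,0}$ is a leaf. Its splits do not depend on the data. All our upper bounds assume that they are evaluated exactly.

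### D. A planted problem

The lower bounds use the standard random instance of near neighbour search. Put
$$\xi=\alpha/\ln K,\qquad \alpha_1=\alpha+4\xi,\qquad n=\lceil 8\xi^{-2}\ln K\rceil .$$
Draw independent uniform prototypes $w_1,\dots,w_K\in\{\pm1\}^n$. To generate an example, choose $y$ uniformly and draw $x\in\{\pm1\}^n$ with independent coordinates and mean $\alpha_1w_y$. The *planted problem* is this distribution conditioned on
$$\langle w_y,x\rangle\ge(\alpha_1-\xi)n,\qquad \langle w_c,x\rangle\le2\xi n\quad\text{for all }c\ne y. \tag{2}$$

The embedding $\rho(x)=n^{-1}\sum_i|i,x_i\rangle\langle i,x_i|$, centred at $\rho_0=I/(2n)$, has feature vectors isometric to $x/\sqrt n$. It uses $O(\log\log K)$ qubits.

A learner may use other embeddings and may train them. A *dictionary* is a set of at most $2^{4n}$ real functions on $\{\pm1\}^n$. Before the prototypes are drawn, fix any library of at most $2^B$ dictionaries, where $B=o(K)$. A forest is *admissible* if there is one dictionary in the library such that every split thresholds an affine combination of at most $L$ of its functions. The choice of dictionary, and everything else about the forest, may depend on the prototypes.

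One dictionary accommodates $2^n$ arbitrary kernels, on any number of qubits, with every choice of landmark in the cube. It also accommodates their finite-shot estimates, as shown in Appendix D. The library allows a further $B$ bits of trainable parameters.

## III. Theoretical results

Our first theorem locates the threshold for the depth conjecture.

**Theorem 1 (Depth of a single tree).**

(a) Let $s>1/(2\gamma^2)$. There is a data-independent random tree of depth $O(\log K)$ with the following property. For every problem with margin $\gamma$, labelling the leaves by majority over $\lceil K^s\rceil$ training instances gives expected error $K^{-\Omega(1)}$.

For the remaining parts, let $1<s<1/(2\gamma^2)$ and put
$$r^*=\frac{1-2\gamma^2s}{1-2\gamma^2}. \tag{3}$$

(b) Let $0\le r<r^*$. With probability $1-o(1)$, the planted problem has margin $\gamma$ and is OAA separable, yet every admissible tree with at most $K^s$ leaves and $dL\le K^r$ has accuracy $o(1)$.

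(c) Let $r>r^*$. For large $K$, every OAA separable problem with margin $\gamma$ has a hyperplane tree with at most $K^s$ leaves, depth at most $K^r$, and error $K^{-\Omega(1)}$.

On the planted problem, a hyperplane costs only $O(\log^3K)$ kernel evaluations. Parts (b) and (c) therefore show that its optimal depth is $K^{r^*+o(1)}$. This line is one edge of a surface that describes forests.

**Theorem 2 (Number, size and cost of trees).** Let $t\ge0$, $s\ge1$ and $0\le r<1$, and put
$$\Delta=\alpha\sqrt{s-r}+\sqrt{(1-\alpha^2)t}-\sqrt{1-r}. \tag{4}$$

(a) Suppose $\Delta>0$ and $K$ is large. Every problem with margin $\gamma$ has a forest of hyperplane trees with
$$T\le K^t,\qquad N\le K^s,\qquad D\le K^r,\qquad d=O(\log K)$$
and recall $1-K^{-\Omega(1)}$. The same recall is attained in expectation by independent copies of $\mathbf T_{\tau,h}$, with only the lists chosen from the distribution.

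(b) Suppose $\Delta<0$. There is $\delta>0$ such that, with probability $1-o(1)$, every admissible forest with
$$T\le K^{t+\delta},\qquad N\le K^{s+\delta},\qquad R\le K^{r+\delta}$$
has recall $o(1)$ on the planted problem.

In feature dimension $K^{o(1)}$, the forest in (a) has cost $K^{r+o(1)}$, so the two parts match. In particular, training the splits cannot improve these worst-case exponents.

Three lemmas underlie the theorems. The first says that separated convex sets can be identified in Gaussian noise at the signal-to-noise threshold of equidistant points with the same separation.

**Lemma 1 (Decoding convex classes).** Let $X$ be a bounded random vector with a label $Y\in\{1,\dots,K\}$. Suppose the closed convex hulls of the classes are pairwise at distance at least $2\gamma$. Observe $\sigma X+\sqrt\sigma Z$, where $Z$ is an independent standard Gaussian vector and $\sigma\ge0$. For every $0<\eta<1$, the $D$ classes of largest posterior probability miss $Y$ with probability at most
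$$\frac{K^\eta-1}{(D+1)^\eta-1}\,e^{-\eta(1-\eta)\gamma^2\sigma}. \tag{5}$$

For $D=1$, the error vanishes once $\sigma$ exceeds $\gamma^{-2}\ln K$ by any fixed factor. A union bound over the pairwise hyperplanes needs twice this value, which would square the size of the tree. The proof tracks a power sum of the posterior, in the spirit of Gallager's bound [15], along Eldan's stochastic localisation process [16].

**Lemma 2 (Recall of the random tree).** Let $a>0$, $t\ge0$ and $0\le r<1$ satisfy
$$\alpha\sqrt a+\sqrt{(1-\alpha^2)t}>\sqrt{1-r}.$$
For every sufficiently large constant $\tau$, there is $\delta>0$ such that the following holds for large $K$ and every problem with margin $\gamma$. Put $h=\lceil2a\tau^{-2}\ln K\rceil$, and store the $D=\lfloor K^r\rfloor$ most probable classes at each leaf of $\mathbf T_{\tau,h}$. The expected recall is at least $1-K^{-\delta}$ if $t=0$, and at least $K^{-t+\delta}$ if $t>0$.

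The case $t>0$ adapts the reduction to pseudo-random point sets of Andoni and Razenshteyn [14]. Here the reduction occurs only in the analysis. Stored points are replaced by class means, which are recomputed after every stage.

**Lemma 3 (Recall of any forest).** Fix $q>1$ and put $p=1+\alpha_1^2(q-1)$. The margin may depend on $K$, provided $\alpha_1<1$. With probability $1-o(1)$, the planted problem has margin $\gamma$, is OAA separable, and satisfies the following for all positive integers $T$, $R$ and $N\ge K$. With $m=20nR$, every admissible forest with at most $T$ trees, size at most $N$ and cost at most $R$ has recall at most
$$\frac{2B}{K}+1100\,T\log_2N\,\Big(\frac mK\Big)^{1-1/q}\Big(\frac Nm\Big)^{1-1/p}. \tag{6}$$

Hypercontractivity is the usual tool for hashing lower bounds [10, 17]. It cannot be applied directly to trained leaves, because each leaf may be tailored to a class. We apply it just before the first node on the path that is unusually well correlated with the true class. Lemma 3 also covers a slowly vanishing margin.

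**Corollary 1.** Let $\gamma=1/\ln K$. With probability $1-o(1)$, every admissible forest with $T,R\le K^{1/10}$ and recall at least $1/2$ on the planted problem has size $\exp(\Omega(\ln^3K))$.

## IV. Discussion

The threshold is large at ordinary margins. For $\gamma=0.1$, logarithmic depth requires about $K^{50}$ instances in the worst case. With $K^2$ instances the optimal depth is about $K^{0.98}$, close to the cost of testing every class.

Ensembles give a polynomial improvement. At $s=1$, a single tree needs cost $K^{1-o(1)}$. By contrast, $K^t$ shallow trees of that size suffice for any $t>(1-\alpha)/(1+\alpha)$. More generally, the section $r=0$ of the surface $\Delta=0$ lies on the hashing curve of [10].

The list length has to be part of the cost. To see this, take one planted training instance per class, and one stump for each coordinate of $x$. Average the leaf distributions as in [1]. With high probability, each leaf holds $(1+o(1))K/2$ instances. A test point agrees with the instance of its own class on a fraction $(1+\alpha^2)/2+o(1)$ of the coordinates. It agrees with each other instance on a fraction $1/2+o(1)$. The forest is therefore accurate, as with an output code [18], but it reads about $K/2$ labels per tree. For forests, Theorem 2(b) thus limits the combined quantum and classical work of prediction. Theorem 1(b) has no such qualification.

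The results use only the geometry of the kernel, so they apply to classical kernels as well. The upper bounds concern random splits with exact evaluation, and we do not claim that the SVM training rule of [1] attains them. The lower bounds concern trees, and do not cover decision graphs in which paths merge.

## V. Conclusion

For a fixed pairwise margin $\gamma$, the exponent $1/(2\gamma^2)$ separates the data budgets that always permit a logarithmic-depth tree from those that can force polynomial prediction cost. In feature dimension $K^{o(1)}$, Eq. (4) gives the corresponding boundary for forests that shortlist the true class. It remains open whether SVM-trained splits reach this boundary. It is also open how small a tree of unrestricted depth can be when the classes are pairwise separable but not OAA separable.

## Appendix A: Background

**Separated points.** Suppose the points $m_c$ are pairwise at distance at least $2\gamma$. For every probability vector $(\omega_c)$ and every point $z$,
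$$\sum_c\omega_c\|m_c-z\|^2\ \ge\ \frac12\sum_{c,c'}\omega_c\omega_{c'}\|m_c-m_{c'}\|^2\ \ge\ \alpha^2\Big(1-\sum_c\omega_c^2\Big). \tag{A1}$$
The first inequality holds because the middle expression is the variance of $m_c$.

**Gaussian tails.** We have $Q(u)\le e^{-u^2/2}$ for $u\ge0$, and $Q(\tau)\ge e^{-\tau^2/2}/(6\tau)$ for $\tau\ge1$. A stage therefore has at most $8\tau^3e^{\tau^2/2}$ exits. For $h=\lceil2a\tau^{-2}\ln K\rceil$, the tree $\mathbf T_{\tau,h}$ has
$$\text{depth }O(\log K)\quad\text{and}\quad O(K^{a+o_\tau(1)})\text{ leaves}. \tag{A2}$$
Here $o_\tau(1)$ is independent of $K$ and tends to zero as $\tau\to\infty$. Implied constants may depend on $\tau$.

A unit vector $x$ accepts nothing at a given stage with probability $(1-Q(\tau))^\ell\le e^{-\tau^2}$. Given that it accepts a vector, that vector has law $\mathcal N(0,I)$ conditioned on $\langle g,x\rangle\ge\tau$.

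**Hypercontractivity** [19, Chapter 9]. Let $\mu$ be the uniform measure on $\{\pm1\}^n$. For $A\subseteq\{\pm1\}^n$, let $P_A(w)$ be the probability of $A$ when the coordinates are independent with mean $\alpha_1w$. For $q>1$ and $p=1+\alpha_1^2(q-1)$,
$$\big(\mathbb E_{w\sim\mu}P_A(w)^q\big)^{1/q}\le\mu(A)^{1/p}. \tag{A3}$$

## Appendix B: Proof of Lemma 1

Discard the classes of probability zero. Let $W_\sigma$ be a standard Brownian motion, and define
$$f_c(\sigma)=\mathbb E_{X,Y}\Big[\mathbf 1_{Y=c}\,e^{\langle W_\sigma,X\rangle-\sigma\|X\|^2/2}\Big],\qquad F=\sum_cf_c .$$
As a function of $W_\sigma$, $F$ is the density of the observation relative to the law of $W_\sigma$. The posterior is $\pi_c=f_c/F$.

Itô's formula gives
$$df_c=f_c\langle m_c,dW\rangle,\qquad dF=F\langle\bar m,dW\rangle .$$
Here $m_c$ is the posterior mean of $X$ given $Y=c$, and $\bar m=\sum_c\pi_cm_c$. Each $m_c$ lies in the closed convex hull of its class, so (A1) applies at all times.

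Put $U_c=f_c^{1-\eta}F^\eta$ and $U=\sum_cU_c$. The drift of $U_c$ is
$$\frac{U_c}2\Big(\|(1-\eta)m_c+\eta\bar m\|^2-(1-\eta)\|m_c\|^2-\eta\|\bar m\|^2\Big)=-\frac{\eta(1-\eta)}2\,U_c\|m_c-\bar m\|^2 .$$
Apply (A1) with $\omega_c=U_c/U$. Since $U_c\le F$, we have $\sum_c\omega_c^2\le F/U$. The drift of $U-F$ is therefore at most
$$-\eta(1-\eta)\gamma^2\,(U-F).$$

The stochastic integrals are martingales, because $X$ is bounded, $U\le KF$, and $\mathbb EF^2$ is bounded on bounded time intervals. Initially $F=1$ and $U\le K^\eta$. Hence
$$\mathbb E\sum_c\pi_c(\pi_c^{-\eta}-1)=\mathbb E_W[U-F]\le(K^\eta-1)e^{-\eta(1-\eta)\gamma^2\sigma},$$
where the first expectation is over the observation.

Every term on the left is non-negative. A class outside the top $D$ has $\pi_c\le1/(D+1)$, so its term is at least $\pi_c((D+1)^\eta-1)$. This proves (5). ∎

## Appendix C: Proof of Lemma 2

In this appendix we identify an input with its unit feature vector $x$. Storing the most probable classes maximises recall, so it suffices to analyse any convenient choice of lists.

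### 1. The case $t=0$

The density of an accepted vector, divided by the density of $\mathcal N(\tau x,I)$, is
$$\frac{\mathbf 1_{\langle g,x\rangle\ge\tau}\,e^{-\tau\langle g,x\rangle+\tau^2/2}}{Q(\tau)}\le\frac{e^{-\tau^2/2}}{Q(\tau)}\le6\tau. \tag{C1}$$

A leaf determines the number $j$ of accepted vectors on its path and their sum $G$. Store there the list that Lemma 1 assigns to the observation $\tau G$, with $\sigma=j\tau^2$. If the accepted vectors had law $\mathcal N(\tau x,I)$, then $\tau G$ would have exactly the law in that lemma.

The set of accepting stages is independent of $(x,y)$. Given this set and $(x,y)$, the accepted vectors are independent. By (C1), the conditional miss probability is thus at most $(6\tau)^j$ times (5). Summing over the sets of accepting stages bounds the expected miss probability by
$$\frac{K^\eta}{(D+1)^\eta-1}\Big(6\tau e^{-\eta(1-\eta)\gamma^2\tau^2}+e^{-\tau^2}\Big)^h=O\Big(K^{\eta[1-r-(1-\eta)\alpha^2a]+o_\tau(1)}\Big).$$
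By hypothesis, $\alpha^2a>1-r$. Choose $\eta$ so that the square bracket is negative, and then take $\tau$ large.

### 2. The case $t>0$

Choose $0<t'<t$ for which the hypothesis still holds. Put
$$\theta=\sqrt{t'/a},\qquad \psi=\alpha+\theta\sqrt{1-\alpha^2}.$$
Then $a\psi^2>1-r$. Choose $0<\psi'<\psi$ with $a\psi'^2>1-r$. Next choose $0<\epsilon\le1/2$ so small that
$$\alpha_0:=\alpha-\frac{10\epsilon}\alpha>0,\qquad \beta:=\psi-\frac{11\epsilon}\alpha\ \ge\ \psi'+\frac{4\epsilon}\alpha\sqrt{1+\theta^2}.$$
Define
$$\zeta=\frac\epsilon4e^{-\psi'^2\tau^2/2},\qquad \lambda=20e^{-\psi'^2\tau^2/2},\qquad \kappa=\frac\epsilon{20}e^{-\theta^2\tau^2/2-2\tau\sqrt{1+\theta^2}} .$$
Take $\tau$ large enough that $\lambda<1$ and $e^{-\epsilon^2\tau^2/2}\le1/10$. Then $\zeta/\epsilon\le1/8$.

**Claim.** Let $\nu$ be a problem with margin $\gamma$ and at most $k$ classes, supported in a ball of squared radius $V\le1$. If $k\lambda^h\le D$, then the expected optimal recall of $\mathbf T_{\tau,h}$ on $\nu$ is at least $\kappa^h\zeta^{V/\epsilon^2}$.

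The claim implies the lemma. For the stated $h$,
$$K\lambda^h=O(K^{1-a\psi'^2+o_\tau(1)}),$$
which is at most $D$ when $\tau$ and then $K$ are large. Also $\kappa^h\zeta^{1/\epsilon^2}=\Omega(K^{-t'-o_\tau(1)})$.

We prove the claim by induction on $h$ and, for fixed $h$, on $\lfloor V/\epsilon^2\rfloor$. Conditioning $\nu$ preserves its margin. If $h=0$, one list holds all the classes. Suppose $h\ge1$.

*Two immediate cases.* If some ball of squared radius $V-\epsilon^2$ has mass at least $\zeta$, condition on it and apply the inner induction. If some class has mass at least $\epsilon/8$, store it at every leaf, obtaining recall at least $\epsilon/8\ge\kappa^h$. Assume that neither case occurs.

*The class means are spread out.* Let $z$ be the centre of the supporting ball, so $\|z\|\le2$. Let $\pi_c$ and $m_c$ be the mass and mean of class $c$, and put $a_c=m_c-z$.

Fix a unit vector $e$. A point of the support with $\langle x-z,e\rangle\ge\epsilon$ satisfies $\|x-z-\epsilon e\|^2\le V-\epsilon^2$. Such points therefore have mass less than $\zeta$. Since $\langle x-z,e\rangle\le1$, a class with $\langle a_c,e\rangle\ge2\epsilon$ has at least a fraction $\epsilon$ of its mass among them. Thus
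$$\sum_{c:\,\langle a_c,e\rangle\ge2\epsilon}\pi_c\le\zeta/\epsilon\qquad\text{for every unit vector }e. \tag{C2}$$

Call a class *good* if
$$\|a_c\|\ge\alpha(1-\epsilon),\qquad \pi_c\ge\frac1{4k},\qquad \langle a_c,z\rangle\ge-4\epsilon .$$
By (A1) with uniform weights, fewer than $1/\epsilon$ classes fail the first condition, so they have mass at most $1/8$. Those failing the second have mass at most $1/4$. Those failing the third have mass at most $1/8$, by (C2) with $e=-z/\|z\|$; none fail it if $z=0$. Good classes therefore have mass at least $1/2$.

For a good class, put $u_c=a_c/\|a_c\|$. Since $\|a_c\|\ge\alpha/2$, (C2) gives, for every unit vector $e$,
$$\#\{c\text{ good}:\langle u_c,e\rangle\ge4\epsilon/\alpha\}\le4k\zeta/\epsilon=ke^{-\psi'^2\tau^2/2}. \tag{C3}$$
Moreover,
$$\langle u_c,m_c\rangle=\|a_c\|+\langle u_c,z\rangle\ge\alpha-\epsilon-8\epsilon/\alpha\ge\alpha_0+\epsilon .$$
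Hence at least a fraction $\epsilon$ of each good class satisfies $\langle u_c,x\rangle\ge\alpha_0$. Call these points *good*. Their total mass is at least $\epsilon/2$.

*One stage.* For a vector $g$, define
$$\Lambda(g)=\{c\text{ good}:\langle g,u_c\rangle\ge\beta\tau\}.$$
A point $(x,y)$ *survives* if it accepts a vector $g$ at the first stage, $y\in\Lambda(g)$, and $|\Lambda(g)|\le\lambda k$.

Fix a good point. Rotate $x$ towards $u_y$ through the angle $\min\{\arctan\theta,\arccos\langle x,u_y\rangle\}$, and rescale the result to a vector $v$ of length $\sqrt{1+\theta^2}$. The remaining angle to $u_y$ is at most $|\arccos\alpha_0-\arctan\theta|$. Therefore
$$\langle v,x\rangle\ge1,\qquad \langle v,u_y\rangle\ge\alpha_0+\theta\sqrt{1-\alpha_0^2}\ge\beta+\epsilon .$$

For $g\sim\mathcal N(\tau v,I)$ we have four estimates.

1. The event $\langle g,x\rangle\ge\tau$ has probability at least $1/2$.
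2. The event $y\in\Lambda(g)$ fails with probability at most $e^{-\epsilon^2\tau^2/2}\le1/10$.
3. Take $e=v/\|v\|$ in (C3). By the choice of $\beta$, each good class not counted there belongs to $\Lambda(g)$ with probability at most $e^{-\psi'^2\tau^2/2}$. So $\mathbb E|\Lambda(g)|\le\lambda k/10$, and the event $|\Lambda(g)|\le\lambda k$ fails with probability at most $1/10$.
4. The event $\langle g-\tau v,v\rangle\le2\|v\|$ fails with probability $Q(2)<1/10$.

All four events hold together with probability at least $1/5$. On the fourth, the density of $\mathcal N(0,I)$ is at least $e^{-\tau^2\|v\|^2/2-2\tau\|v\|}$ times that of $\mathcal N(\tau v,I)$.

The point accepts some vector with probability at least $1/2$. Its survival probability is consequently at least
$$\frac1{10\,Q(\tau)}e^{-\tau^2(1+\theta^2)/2-2\tau\sqrt{1+\theta^2}}\ge\frac{2\kappa}{\epsilon}.$$
The expected surviving mass is thus at least $\kappa$.

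Now condition on the first stage. The survivors at any one exit belong to at most $\lambda k$ classes and lie in the original ball. The subtree at that exit is an independent copy of $\mathbf T_{\tau,h-1}$. By induction, it recalls an expected fraction at least $\kappa^{h-1}\zeta^{V/\epsilon^2}$ of them. Summing over exits and averaging over the first stage proves the claim. ∎

## Appendix D: Proof of Lemma 3

### 1. The margin

By Hoeffding's inequality, with probability at least $1-K^{-2}$ all distinct prototypes satisfy $|\langle w_c,w_{c'}\rangle|\le\xi n$. Given this event, a second application shows that (2) fails with probability at most $K^{-3}$.

Condition (2) implies OAA separability. It also gives, for $c\ne y$,
$$\Big\langle\frac{w_y-w_c}{\|w_y-w_c\|},\frac x{\sqrt n}\Big\rangle\ge\frac{\alpha+\xi}{\sqrt{2(1+\xi)}}\ge\gamma .$$
The planted problem therefore has margin $\gamma$. Conditioning on (2) multiplies probabilities by at most two, so we work below with the unconditioned distribution.

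If $m>K$, then (6) exceeds one because $q\ge p$. Assume $m\le K$.

### 2. Counting regions

Fix a dictionary and positive integers $d,L$ with $dL\le R$. Affine threshold functions of $L$ given functions have VC dimension at most $L+1$. By Sauer's lemma, the number of possible splits of the cube is at most
$$2^{4nL}(2^n+1)^{L+1}\le2^{8nL}.$$

Order the leaves of a tree from left to right. The set of inputs that reach a given leaf or a later one is determined by the splits and directions on the path to that leaf. There are at most $2^{d(8nL+2)}$ such sets, including the empty set.

Call the set of inputs reaching a run of consecutive leaves a *region*. It is the difference of two sets of the preceding kind. Over all trees of depth at most $d$, each dictionary therefore gives at most $2^{2d(8nL+2)}\le2^m$ regions.

### 3. Few classes are heavy for a region

Put $\chi=m/(8eK)$. Call a class $c$ *heavy* for a region $A$ if
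$$P_A(w_c)>\mu(A)^{1/p}\chi^{-1/q}. \tag{D1}$$
For fixed $A$, these events are independent across classes. By (A3) and Markov's inequality, each has probability at most $\chi$.

We show that, except with probability $2^{-m}$, every dictionary has a set $Z$ of at most $B$ classes such that each of its regions has fewer than $m$ heavy classes outside $Z$. Removing a small exceptional set in this way is a form of presampling [20].

Start with $Z=\emptyset$. While some region has $m$ heavy classes outside $Z$, add $m$ of them to $Z$. Let $j=\max\{1,\lceil B/m\rceil\}$. If this lasts for $j$ rounds, there is a dictionary with $j$ regions and $j$ disjoint sets of $m$ classes, each set heavy for its region. The probability that any such configuration exists is at most
$$2^B\,2^{jm}\binom Km^{j}\chi^{jm}\le\Big(\frac{4eK\chi}m\Big)^{jm}\le2^{-m}.$$
Otherwise the process stops with $|Z|\le(j-1)m\le B$.

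A union bound over $d,L,R\le K$ costs at most $K^32^{-20n}=o(1)$. We fix prototypes for which the conclusion holds for all these values.

### 4. Balancing a tree

Consider one tree of an admissible forest. Group its leaves greedily from left to right into blocks of size at most $m$. This is possible because $D\le m$. Two consecutive blocks have total size greater than $m$, so there are at most $2N/m+1\le3N/m$ blocks.

Build a balanced binary tree whose leaves are these blocks in order, and add a new root above its root. Assign to each node $v$ the union $A_v$ of the input sets of the blocks below it. Each $A_v$ is a region.

Write $v^-$ for the parent of $v$. There are at most $6N/m$ non-root nodes. Regions on the same level are disjoint, and $m\ge20$, so
$$\sum_{v\ne\mathrm{root}}\mu(A_{v^-})\le1+2\log_2(6N/m)\le2\log_2N .$$
Hölder's inequality now gives
$$\sum_{v\ne\mathrm{root}}\mu(A_{v^-})^{1/p}\le12\log_2N\,(N/m)^{1-1/p}. \tag{D2}$$

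### 5. The first heavy node

Suppose $c\notin Z$ and the leaf reached by $x$ lists $c$. Follow $x$ down the balanced tree. Let $v$ be the first node for whose region $c$ is heavy, or the final block if there is no such node.

No class is heavy for the whole cube, so $v$ is not the root. Furthermore, $x\in A_{v^-}$ and $c$ is not heavy for $A_{v^-}$.

For a given $v$, at most $2m$ classes arise in this way. Fewer than $m$ classes outside $Z$ are heavy there, and a block lists at most $m$. Each class has probability $1/K$. By (D1) and (D2), the probability that the true class lies outside $Z$ and is recalled by this tree is at most
$$\frac{2m}K\chi^{-1/q}\sum_{v\ne\mathrm{root}}\mu(A_{v^-})^{1/p}\le192e\,\log_2N\,\Big(\frac mK\Big)^{1-1/q}\Big(\frac Nm\Big)^{1-1/p}.$$

The set $Z$ is common to all the trees. Sum over the trees, add $B/K$ for the classes in $Z$, and multiply by two for the conditioning. This proves (6). ∎

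### 6. Finite shots

For a fixed number $M<2^n$ of shots, an estimate of $k(x,z)$ can be generated by applying the binomial quantile function to a uniform variable $u$ independent of $x$. As $u$ varies, the resulting function of $x$ changes at most $M2^n$ times.

Thus $2^n$ kernels and $2^n$ landmarks generate at most $2^{4n}$ functions, which fit in one dictionary. Once all the uniform variables are fixed, a forest with shot noise is an admissible deterministic forest. The bound (6) holds for all such forests simultaneously, so it holds for their average.

## Appendix E: Proofs of the main results

**Proof of Theorem 2(a).** Choose $0<a<s-r$ satisfying the hypothesis of Lemma 2. By (A2), for large $\tau$ and $K$, the random tree with lists of length $\lfloor K^r\rfloor$ has size at most $K^s$ and depth $O(\log K)$. If $t=0$, Lemma 2 completes the proof.

If $t>0$, take $\lfloor K^t\rfloor$ independent trees. Fill the leaves of each using the distribution conditioned on being missed by all the earlier trees. This distribution still has margin $\gamma$. By Lemma 2, the expected mass missed by the forest is at most
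$$(1-K^{-t+\delta})^{\lfloor K^t\rfloor}\le e^{-K^\delta/2}. \qquad ∎$$

**Proof of Theorem 2(b).** Put $a=s-r$ and $b=1-r$, so that $a\ge b>0$. Since $\Delta<0$, we have $\alpha\sqrt a<\sqrt b$. Apply Lemma 3 with
$$q=\frac{(1-\alpha^2)\sqrt b}{\alpha(\sqrt a-\alpha\sqrt b)}>1 .$$
As $\alpha_1\to\alpha$,
$$1-\frac1q=\frac{\sqrt b-\alpha\sqrt a}{(1-\alpha^2)\sqrt b},\qquad 1-\frac1p=\frac{\alpha(\sqrt b-\alpha\sqrt a)}{(1-\alpha^2)\sqrt a}+o(1).$$
Substitute the permitted upper bounds for $T$, $N$ and $R$, and use $n=K^{o(1)}$. The second term of (6) becomes $K$ to the power
$$t-\frac{(\sqrt b-\alpha\sqrt a)^2}{1-\alpha^2}+O(\delta)+o(1).$$
Because $\Delta<0$, this is bounded above by a negative constant when $\delta$ is small. The first term of (6) is $o(1)$. ∎

**Proof of Theorem 1.** For (a), choose $1/\alpha^2<a<s$ and apply Lemma 2 with $r=t=0$. For large $\tau$, the tree has $J\le K^{s-\Omega(1)}$ leaves, and its best labelling has expected error $K^{-\Omega(1)}$. Majority labelling minimises the training error over the $K^J$ labellings of this data-independent partition. By Hoeffding's inequality and a union bound, its expected excess error is $O(\sqrt{J\ln K/K^s})=K^{-\Omega(1)}$.

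At $t=0$, the condition $\Delta<0$ is equivalent to $r<r^*$. Part (b) therefore follows from Lemma 3 and Theorem 2(b), with $D=1$.

For (c), choose $r^*<r'<\min(r,1)$ and apply Theorem 2(a) with $t=0$ and list exponent $r'$. Replace each list of length $j\ge1$ by a chain of $j-1$ OAA tests with $j$ labelled leaves. The resulting tree is correct whenever the original list contained the true class. It has at most $K^s$ leaves and depth $K^{r'}+O(\log K)\le K^r$. ∎

**Proof of Corollary 1.** Here $n=O(\ln^5K)$ and $\alpha_1^2=\Theta(\ln^{-2}K)$. Let $N$ be the larger of $K$ and the size of the largest tree. Take $q=2$ in Lemma 3, so that $1-1/p\le\alpha_1^2$. For large $K$, recall at least $1/2$ forces
$$N^{\alpha_1^2}\log_2N\ge K^{1/3}.$$
Since $\ln N\le N^{\alpha_1^2}/\alpha_1^2$, this gives $N^{2\alpha_1^2}\ge K^{1/4}$. Hence $\ln N=\Omega(\ln^3K)$. ∎
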